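# Approximating Multicut in Trees within 2 − Ω(1/√log k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum multicut problem on trees with arbitrary edge capacities and $k$ source–sink pairs. Garg, Vazirani, and Yannakakis approximated it within a factor of 2 by comparing the multicut with an integral flow. We replace the flow by a semidefinite lower bound and obtain a randomized $(2-\Omega(1/\sqrt{\log k}))$-approximation algorithm that runs in expected polynomial time. This extends Karakostas's ratio for vertex cover from stars to all trees. If no edge lies on more than $\ell$ source–sink paths, we also obtain the ratio $2-\Omega(1/\log \ell)$, whatever the size of the tree. A family of examples shows that the dependence on $k$ is tight for our relaxation.

**Key Words.** Multicut, Tree, Approximation algorithm, Semidefinite programming, Vertex cover, Integrality gap.

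## 1. Introduction.

An instance of the *Multicut* problem on trees consists of a tree $T=(V,E)$, a capacity $c_e\ge 0$ for each edge, and $k\ge1$ pairs $(s_i,t_i)$ of distinct vertices. The goal is to delete a set of edges of least total capacity so that no pair remains connected. The *load* $\ell$ of the instance is the largest number of $s_i$–$t_i$ paths that share an edge.

Garg, Vazirani, and Yannakakis [9] proved that, for integer capacities, the minimum multicut in a tree is at most twice the maximum integral multicommodity flow. Their proof is a primal–dual algorithm with approximation ratio 2. LP rounding gives the same ratio [10], [16]. Better ratios are known in special cases, such as unit capacities with bounded degree [7], but we know of no published ratio below 2 for general trees; see [3] for a recent account.

There are two obstacles to an improvement. The first is that flow is too weak a lower bound. On a star with $n$ leaves, unit capacities, and all pairs of leaves, the minimum multicut is $n-1$ and the maximum fractional flow is $n/2$. For $n=3$ the maximum integral flow is 1, so the inequality of [9] is tight.

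The second obstacle is that multicut on stars is the vertex cover problem [9]. No constant ratio below 2 is possible for vertex cover under the Unique Games Conjecture [13], and a recent preprint shows this assuming only $\mathrm{P}\ne\mathrm{NP}$ [17]. We can therefore hope only for a saving that shrinks as the instance grows. For vertex cover such savings are known. Karakostas [12] obtains $2-\Omega(1/\sqrt{\log n})$ on $n$-vertex graphs, and Halperin [11] obtains $2-\Omega(\log\log \ell/\log \ell)$ on graphs of maximum degree $\ell$.

We obtain savings of this kind on every tree. Let SDP denote the value of the polynomial-size semidefinite program of Section 2.

**THEOREM 1.1 (Approximate Min-Multicut Theorem).** *There is an absolute constant $c_0>0$ such that, for every tree instance with $k$ pairs and load $\ell$,*
$$\textit{maximum flow}\ \le\ \mathrm{SDP}\ \le\ \textit{minimum multicut}\ \le\ (2-\delta)\cdot\mathrm{SDP},$$
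*where*
$$\delta=\frac{c_0}{\min\{\sqrt{\log(k+1)},\ \log(\ell+1)\}}.$$
*A randomized algorithm finds a multicut of capacity at most $(2-\delta)\cdot\mathrm{SDP}$ in expected polynomial time.*

The bound in terms of $k$ contains Karakostas's ratio, up to the constant, as the case of stars. It is tight for our relaxation (Theorem 6.1). The bound in terms of $\ell$ is a constant below 2 whenever the load is bounded. Under the Unique Games Conjecture its saving is optimal up to a factor $O(\log\log\ell)$, already on stars [4]. Our constant $c_0$ is very small. We do not improve the approximation ratio for maximum integral flow.

As in [10] and [16], we split each path into two vertical *arms*, choose one arm of every pair, and cut the chosen arms optimally. Choosing the fractionally longer arm gives ratio 2. On a star one does better by sparing a set of arms of length about $\frac12$. Karakostas finds this set with the separation theorem of Arora, Rao, and Vazirani [2], and we use the same tool.

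In a deep tree, however, arms overlap, and sparing one arm may force us to cut a shorter partner. We handle this with two new steps. First, we add constraints on the number of surplus cuts in a vertical path. They imply that, near any point of the tree, the arms that obstruct a saving all have nearly the same length, so a random threshold usually misses them. Second, we show that random thresholds with *mean* at least $\mu$ at every point can be realized at $1/\mu$ times the fractional cost, provided they vary slowly and are independent at distant depths.

## 2. Preliminaries.

Root $T$ anywhere, and add a new root above the old one, joined to it by an edge $e_0$ of capacity 0. A path is *vertical* if it joins a vertex, its *bottom*, to an ancestor, its *top*. We identify a path with its edge set, which may be empty.

The least common ancestor of $s_i$ and $t_i$ splits their path into two vertical paths with a common top, the *arms* of pair $i$. Arms of different pairs are regarded as distinct, and $\bar\alpha$ denotes the partner of the arm $\alpha$. A multicut is a set of edges that meets at least one arm of each pair.

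The relaxation has three kinds of variables:

- a number $x_e\in[0,1]$ for each edge, with $x_{e_0}=1$;
- a unit vector $u_\alpha$ for each arm;
- a number $D(\pi)\ge0$ for each vertical path $\pi$.

We call $x(\pi)=\sum_{e\in\pi}x_e$ the *length* of $\pi$, and we write $\sigma(\alpha)=x(\alpha)+x(\bar\alpha)-1$. The program minimizes $\sum_e c_ex_e$ subject to
$$\|u_\alpha+u_{\bar\alpha}\|^2\le4\sigma(\alpha),\tag{1}$$
$$\|u_\alpha-u_\beta\|^2\le4\,x(\alpha\triangle\beta),\tag{2}$$
$$\|v-v''\|^2\le\|v-v'\|^2+\|v'-v''\|^2,\tag{3}$$
$$D(\alpha)\le\sigma(\alpha),\tag{4}$$
$$D(\pi)\le D(\pi')+x(\pi\setminus\pi'),\tag{5}$$
$$D(\alpha\cup\gamma)+D(\bar\alpha\cup\gamma)\ge x(\gamma).\tag{6}$$
Here $\alpha,\beta$ range over arms, $v,v',v''$ over the vectors $\pm u_\alpha$, and $\pi,\pi'$ over vertical paths. In (6), $\gamma$ is any vertical path whose bottom is the top of $\alpha$. As is customary, we treat the solution of the program and our random real numbers as exact.

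**PROPOSITION 2.1.** *Maximum flow $\le\mathrm{SDP}\le$ minimum multicut.*

PROOF. Constraint (1) gives $\sigma\ge0$. Thus $x$ is a fractional multicut, and the first inequality is weak LP duality.

Now let $M$ be a multicut, with $e_0$ added, and let $x$ be its indicator. Fix a unit vector $u$. Put $u_\alpha=u$ if $M$ meets $\alpha$, and $u_\alpha=-u$ otherwise. Put $D(\pi)=\max\{|M\cap\pi|-1,0\}$.

The left side of (1) vanishes unless $M$ meets both arms, in which case $\sigma\ge1$. The left side of (2) vanishes unless $M$ meets $\alpha\triangle\beta$. Constraints (3)–(5) are immediate. For (6), $M$ meets one of the arms, say $\alpha$, and then $D(\alpha\cup\gamma)\ge|M\cap\gamma|$. □

Fix an optimal solution. We view $T$ as a metric space $(\mathcal T,d)$ in which edge $e$ is a segment of length $x_e$, with an infinite ray attached above the root and below each leaf. The *depth* $h(w)$ of a point $w$ is its distance from the root, taken negative on the upper ray. When an arm appears as an argument of $d$ or $h$, it stands for its bottom.

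We use the following observation several times. Suppose $d(\alpha,\beta)<\min\{x(\alpha),x(\beta)\}$. Let the two bottoms be at distances $a$ and $a'$ from their least common ancestor, so that $a+a'=d(\alpha,\beta)$. Both arms reach this ancestor, and they continue along the same upward path for lengths $x(\alpha)-a$ and $x(\beta)-a'$. Hence
$$x(\alpha\triangle\beta)\le2d(\alpha,\beta)+|x(\alpha)-x(\beta)|.\tag{7}$$

We also need two standard facts about a standard Gaussian vector $g$ [6].

- If $F$ is $\lambda$-Lipschitz, then $\Pr[F(g)-\mathbb EF(g)>t]\le e^{-t^2/(2\lambda^2)}$.
- The maximum of $n$ centered Gaussians, each of variance at most $s$, has mean at most $\sqrt{2s\ln n}$.

## 3. Cutting Vertical Paths.

The incidence matrix of a family of vertical paths is a network matrix, and so is totally unimodular [19, Section 19.3]. A cheapest edge set meeting a given family of nonempty arms can therefore be found in polynomial time. The next lemma bounds its capacity. It is used only in the analysis.

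**LEMMA 3.1.** *Let $\theta:\mathcal T\to[\frac14,1]$ be a random function, and let $\mu$ be a number, such that:*

(a) *$\theta$ is 1-Lipschitz;*

(b) *$\mathbb E\,\theta(w)=\mu$ for every $w$, and $\theta(w)=\mu$ whenever $h(w)\le-1$;*

(c) *for every $y$, the restrictions of $\theta$ to depths at most $y$ and to depths at least $y+\frac18$ are independent.*

*Then there is a random edge set $X$, with $\Pr[e\in X]\le x_e/\mu$ for all $e$, that meets every arm $\alpha$ whose length is at least the value of $\theta$ at its bottom.*

PROOF. A *line* is a root-to-leaf path extended by its two rays. We identify it with $\mathbb R$ by depth. On a line, $Z(t)=t-\theta(t)$ is continuous, and it is nondecreasing by (a).

Choose $y_0$ uniformly in $(-1-\mu,-1]$, independently of $\theta$, and use it for all lines. Place *marks* at $y_j=y_0+j\mu$ for $j\le0$, and at $y_{j+1}=\min\{t:Z(t)\ge y_j\}$ for $j\ge0$. For every integer $j$ we then have
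$$y_{j+1}\le t\iff y_j\le Z(t),\tag{8}$$
and $y_{j+1}-y_j=\theta(y_{j+1})\ge\frac14$. The marks down to depth $t$ depend only on $y_0$ and on the values of $\theta$ along the line down to depth $t$. In particular, two lines agree on the marks of their common part.

We claim that the expected number of marks in an interval $I$ of a line is $|I|/\mu$. This is clear within $(-\infty,-1]$. Suppose it holds within $(-\infty,t]$, and let $t<t'\le t+\frac18$.

By (8), the number of marks in $(t,t']$ equals the number in $(Z(t),Z(t')]$. The latter interval lies at depth at most $t'-\frac14\le t-\frac18$. By (c), the marks at those depths are independent of $(Z(t),Z(t'))$. The expected number is therefore
$$\frac{\mathbb E[Z(t')-Z(t)]}{\mu}=\frac{t'-t}{\mu},$$
using (b). The claim follows by induction.

Put $e$ in $X$ if its segment, with the upper end included and the lower end excluded, contains a mark. Then $\Pr[e\in X]\le x_e/\mu$.

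Let $\alpha$ be an arm as in the statement. Take a line through it, and put $y=h(\alpha)$. Choose $j$ with $y_j<y\le y_{j+1}$. By (8), $Z(t)<y_j$ for all $t<y$, so $Z(y)\le y_j$. Thus $y-x(\alpha)\le y-\theta(y)\le y_j<y$, and $X$ meets $\alpha$. □

## 4. Finding a Separator.

Fix $N=6400$ and $\tau=1/200$. Let $0<\Lambda\le10^{-6}$ be a parameter. A pair is *balanced* if both its arms have length in $[\frac12-\Lambda,\frac12+\Lambda]$. Let $\mathcal A$ be the set of arms of balanced pairs.

Define a graph $H$ with two vertices, $\alpha$ and $-\alpha$, for each $\alpha\in\mathcal A$. Put $u_{-\alpha}=-u_\alpha$ and $h(-\alpha)=h(\alpha)$. The edges are as follows:

- for distinct $\alpha,\beta\in\mathcal A$ with $d(\alpha,\beta)\le\Lambda$, join $\alpha$ to $\beta$ and $-\alpha$ to $-\beta$;
- for each $\alpha\in\mathcal A$, join $\alpha$ to $-\bar\alpha$.

The map $z\mapsto-z$ is an automorphism of $H$. By (1), (2), (7), and the fact that partners have a common top, adjacent vertices $z,z'$ satisfy
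$$\|u_z-u_{z'}\|^2\le16\Lambda,\qquad|h(z)-h(z')|\le2\Lambda.\tag{9}$$
By (3), vertices within distance $N$ in $H$ satisfy $\|u_z-u_{z'}\|^2\le16N\Lambda$.

A *separator* is a random set $S\subseteq V(H)$ such that $\mathrm{dist}_H(S,-S)\ge N$ always holds, and
$$\Pr[\alpha\in S\cup-S]\ge0.95\quad\text{for every }\alpha\in\mathcal A.$$
We want a separator with $\Lambda$ as large as possible. We may assume that $H$ is nonempty. Below, $g$ is a standard Gaussian vector. Note that $\Pr[|\langle g,u_z\rangle|\le\tau]\le0.004$.

### 4.1. *Trees with Small Load.*

**PROPOSITION 4.1.** *For $\Lambda=\tau^2/(64N^2\ln(2\ell+1))$, a separator can be sampled in polynomial time.*

PROOF. Fix $\alpha\in\mathcal A$, and take an edge of $\alpha$ whose segment contains the midpoint of $\alpha$. By the observation preceding (7), an arm $\beta\in\mathcal A$ with $d(\alpha,\beta)\le\Lambda$ can miss only a piece of length at most $3\Lambda$ at each end of $\alpha$. So $\beta$ contains this edge. At most $2\ell$ arms contain any one edge, and hence $H$ has maximum degree at most $2\ell$.

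Let $S$ consist of the vertices $z$ such that $\langle g,u_{z'}\rangle>0$ for all $z'$ within distance $N$ of $z$. Vertices of $-S$ have negative projections, so $\mathrm{dist}_H(S,-S)>N$.

If $\alpha\notin S\cup-S$, then either $|\langle g,u_\alpha\rangle|\le\tau$, or $|\langle g,u_{z'}-u_\alpha\rangle|>\tau$ for some $z'$ within distance $N$ of $\alpha$. This has probability at most
$$0.004+2(2\ell+1)^Ne^{-\tau^2/(32N\Lambda)}=0.004+2(2\ell+1)^{-N}<0.05.\qquad\square$$

### 4.2. *Trees with Arbitrary Load.*

Put $L=\max\{10,\ln4k\}$ and $\Delta=\tau^2/(12\sqrt{10L})$. The next lemma is a version of the separation theorem of [2] and [15], in the antipodal form used in [1] and [12]. We include a proof because we need the separated sets to cover almost all the weight. The use of maximal projections follows the expositions in [5] and [18].

**LEMMA 4.2.** *Let $\omega(z)=\omega(-z)>0$ be weights on $V(H)$, with total $W$. In polynomial time we can sample a set $S$ such that $\|u_z+u_{z'}\|^2>\Delta$ for all $z,z'\in S$, and the expected weight outside $S\cup-S$ is at most $0.005W$.*

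PROOF. Start with the set $\{z:\langle g,u_z\rangle\ge\tau\}$. Two of its members $z,z'$ form a *conflict* if $\|u_z+u_{z'}\|^2\le\Delta$.

Go through the conflicts in a fixed order. Give each as much mass as possible, subject to the conflicts containing any vertex $z$ having total mass at most $\omega(z)$. Delete the vertices at which this bound is attained, and call the remaining set $S$. No conflict survives.

Let $\Omega$ be the expected total mass. The deleted vertices have expected weight at most $2\Omega$, so the expected weight outside $S\cup-S$ is at most $0.004W+4\Omega$. It suffices to show that $\Omega<4e^{-10}W$. Suppose not.

Record the mass of each conflict $\{z,z'\}$, in one of its two orders, as the entry $(-z,z')$ of a matrix $M_g$. Row $p$ and column $p$ of $M_g$ each sum to at most $\omega(p)$. If $M_g(p,q)>0$, then
$$\|u_p-u_q\|^2\le\Delta,\qquad\langle g,u_q-u_p\rangle\ge2\tau.$$
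The transpose has the same properties with respect to $-g$, which is also standard Gaussian. Put $\bar M=\frac12\mathbb E(M_g+M_g^{\mathsf T})$. This is a symmetric matrix whose entries sum to $\Omega$.

Let $K=\lfloor\tau^2/(80\Delta)\rfloor=\lfloor1.5\sqrt{L/10}\rfloor$, so that $K\ge0.75\sqrt{L/10}$. For $0\le j\le K$ define
$$Y_p^j(g)=\max\{\langle g,u_{p'}-u_p\rangle:\ \|u_{p'}-u_p\|^2\le j\Delta\},\qquad m_p^j=\mathbb E\,Y_p^j.$$
Each $Y_p^j$ is $\sqrt{K\Delta}$-Lipschitz. So it deviates from its mean by more than $\tau/2$ in a given direction with probability at most $e^{-\tau^2/(8K\Delta)}\le e^{-10}$.

Fix $j<K$. If $\|u_p-u_q\|^2\le\Delta$, then (3) gives
$$Y_p^{j+1}\ge Y_q^j+\langle g,u_q-u_p\rangle,$$
and hence $m_p^{j+1}\ge m_q^j$. Call such a pair $(p,q)$ *poor* if $m_p^{j+1}<m_q^j+\tau$.

If $(p,q)$ is poor and $M_g(p,q)>0$, then $Y_p^{j+1}>m_p^{j+1}+\tau/2$ or $Y_q^j<m_q^j-\tau/2$. By the bounds on row and column sums, the expected mass of $M_g$ on poor pairs is at most $2e^{-10}W\le\Omega/2$. The same holds for the transpose, and hence for $\bar M$.

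Put $\Phi_j=\sum_{p,q}\bar M(p,q)\,m_p^j$. By the symmetry of $\bar M$,
$$\Phi_{j+1}-\Phi_j=\sum_{p,q}\bar M(p,q)\,(m_p^{j+1}-m_q^j)\ge\tau\Omega/2.$$
Since $\Phi_0=0$, we get $\Phi_K\ge K\tau\Omega/2$.

On the other hand, $H$ has at most $4k$ vertices, so $\Phi_K\le\Omega\sqrt{2K\Delta L}$. Thus $K\le8\Delta L/\tau^2=\frac23\sqrt{L/10}$, a contradiction. □

**PROPOSITION 4.3.** *For $\Lambda=\Delta/(16N)$, we can construct in expected polynomial time a list of sets whose uniformly random member is a separator.*

PROOF. We use standard multiplicative reweighting. Start with unit weights and run $t=\lceil30\log_24k\rceil$ rounds.

In each round, sample from Lemma 4.2 until the weight outside $S\cup-S$ is at most $0.01$ of the total. Each trial succeeds with probability at least $\frac12$. Add $S$ to the list, and double the weights outside $S\cup-S$.

A vertex missed in $r$ rounds satisfies $2^r\le4k\cdot1.01^t$, so $r\le0.05t$. Moreover, if $z,z'\in S$ and $\mathrm{dist}_H(z,-z')\le N$, then $\|u_z+u_{z'}\|^2\le16N\Lambda=\Delta$, which is impossible. □

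## 5. Approximating the Minimum Multicut.

Take the larger of the two values of $\Lambda$ in Propositions 4.1 and 4.3, together with its separator. Set
$$b=\Lambda/13000,\qquad A=1600b.$$
We show that the algorithm of Figure 1 returns a multicut of expected capacity at most $2\cdot\mathrm{SDP}/(1+b)$.

```
Algorithm multicut;
  1. Solve the semidefinite program and construct a separator.
  2. Sample the offsets f(α) of the arms of balanced pairs.
  3. Choose one arm of every pair by rules R1–R3; call this set R.
  4. return a cheapest set of edges that meets every arm in R
end.
```

**Fig. 1.** Finding a multicut.

**The offsets.** For each integer $j$, independently draw a separator $S_j$ and a number $\xi_j$ uniform in $[-1,1]$. Write $t^+=\max\{t,0\}$, and let the distance to an empty set be infinite. Define
$$\psi_j(z)=\Big(1-\frac{\mathrm{dist}_H(z,S_j)}N\Big)^+-\Big(1-\frac{\mathrm{dist}_H(-z,S_j)}N\Big)^+,$$
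$$\chi_j(y)=(1-|32y-j|)^+,\qquad f(z)=A\sum_j\chi_j(h(z))\,\xi_j\,\psi_j(z).$$
The functions $\chi_j$ sum to 1, and at most two are nonzero at any depth. So only $O(k)$ indices $j$ have to be sampled.

**CLAIM 5.1.** *For $\alpha,\beta\in\mathcal A$:*

(i) *$|f(\alpha)|\le A$ and $\mathbb Ef(\alpha)=0$;*

(ii) *$|f(\alpha)+f(\bar\alpha)|\le b$, and $|f(\alpha)-f(\beta)|\le b$ if $d(\alpha,\beta)\le\Lambda$;*

(iii) *$\Pr[f(\alpha)\in J]\le0.1$ for every fixed interval $J$ of length $77b$.*

PROOF. Part (i) holds because $|\psi_j|\le1$ and the $\xi_j$ are symmetric.

Along an edge of $H$, each $\psi_j$ changes by at most $2/N$. Also $\sum_j|\chi_j(y)-\chi_j(y')|\le64|y-y'|$. By (9), $f$ therefore changes by at most $A(2/N+128\Lambda)\le b$ along an edge. Since $f(-z)=-f(z)$, this gives (ii).

For (iii), fix $j$ with $\chi_j(h(\alpha))\ge\frac12$. With probability at least $0.95$ we have $\alpha\in S_j\cup-S_j$, and then $|\psi_j(\alpha)|=1$. In that case, conditioned on everything except $\xi_j$, the value $f(\alpha)$ is uniform on an interval of length at least $A$. The probability in (iii) is thus at most $0.05+77/1600<0.1$. □

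**Critical arms.** Call a pair *tight* if it is balanced and $\sigma<5b$. For an arm $\alpha$, let $\gamma(\alpha)$ be the vertical path with the fewest edges that rises from the top of $\alpha$ and has length at least $50b$. It exists because $x_{e_0}=1$, and it is the same for $\alpha$ and $\bar\alpha$.

An arm $\alpha$ of a tight pair is *critical* if $D(\alpha\cup\gamma(\alpha))\ge25b$. By (6), every tight pair has a critical arm. Criticality does not depend on the offsets.

**CLAIM 5.2.** *If $\alpha$ and $\beta$ are critical and $d(\alpha,\beta)<20b$, then $|x(\alpha)-x(\beta)|<70b$.*

PROOF. Suppose $x(\beta)\ge x(\alpha)+70b$. By the observation preceding (7), the top of $\beta$ is an ancestor of the top of $\alpha$, at distance more than $50b$ from it. Hence $\beta$ contains $\gamma(\alpha)$.

The only part of $\alpha\cup\gamma(\alpha)$ outside $\beta$ is then a piece at the bottom, of length less than $20b$. By (5), $D(\beta)>25b-20b=5b$. But (4) gives $D(\beta)\le\sigma(\beta)<5b$. □

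**Choosing the arms.** The *excess* of an arm $\alpha\in\mathcal A$ is
$$\varepsilon(\alpha)=x(\alpha)-\tfrac12-f(\alpha).$$
By Claim 5.1(ii),
$$\varepsilon(\alpha)+\varepsilon(\bar\alpha)\ge\sigma(\alpha)-b\ge-b.\tag{10}$$
We choose one arm of each pair as follows, breaking ties by a fixed order.

**R1.** If the pair is not balanced, choose its longer arm. Since $\sigma\ge0$, this arm has length more than $\frac12+\Lambda$.

**R2.** If the pair is balanced and has an arm of excess at least $2b$, choose such an arm.

**R3.** Otherwise both excesses are less than $2b$, so the pair is tight by (10). Choose a critical arm. By (10), its excess lies in $(-3b,2b)$.

All chosen arms are nonempty, so the algorithm returns a multicut. To bound its capacity, define for $w\in\mathcal T$
$$\theta_0(w)=\min\Big\{\tfrac12+A+b,\ \min_{\alpha\in R}\big(x(\alpha)+\tfrac12d(w,\alpha)\big)\Big\}.$$
Let $\mathcal A_w=\{\alpha\in\mathcal A:d(w,\alpha)\le\Lambda/2\}$.

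Every chosen arm has length at least $\frac12-A-3b$. So an arm whose term is below $\frac12+A+b$ must satisfy $d(w,\alpha)<4A+8b<\Lambda/2$. It cannot have been chosen by R1, because $A+b<\Lambda$. Therefore *only the arms in $R\cap\mathcal A_w$ affect $\theta_0(w)$.*

**CLAIM 5.3.** *For every point $w$, $\ \mathbb E\,\theta_0(w)\ge\frac12+\frac b2$.*

PROOF. This is clear if $\mathcal A_w$ is empty. Otherwise fix $\beta\in\mathcal A_w$. Every $\alpha\in\mathcal A_w$ has $d(\alpha,\beta)\le\Lambda$, so $|f(\alpha)-f(\beta)|\le b$. Hence
$$x(\alpha)+\tfrac12d(w,\alpha)\ \ge\ \tfrac12+f(\beta)-b+\varepsilon(\alpha)+\tfrac12d(w,\alpha).$$
Also $\frac12+A+b\ge\frac12+f(\beta)+b$.

It follows that $\theta_0(w)\ge\frac12+f(\beta)-4b$ always. Moreover $\theta_0(w)\ge\frac12+f(\beta)+b$, unless some $\alpha\in R\cap\mathcal A_w$ has
$$\varepsilon(\alpha)+\tfrac12d(w,\alpha)<2b.$$

Such an $\alpha$ was chosen by R3. So it is critical, its excess lies in $(-3b,2b)$, and $d(w,\alpha)<10b$. By Claim 5.2, the lengths of all critical arms at distance less than $10b$ from $w$ lie in one fixed interval of length $70b$. Thus $f(\alpha)=x(\alpha)-\frac12-\varepsilon(\alpha)$ lies in a fixed interval of length $75b$, and $f(\beta)$ lies in a fixed interval of length $77b$.

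By Claim 5.1(iii), this happens with probability at most $0.1$. Since $\mathbb Ef(\beta)=0$, we conclude that $\mathbb E\,\theta_0(w)\ge\frac12+b-0.1\cdot5b$. □

**LEMMA 5.4.** *The multicut returned has expected capacity at most $2\cdot\mathrm{SDP}/(1+b)$.*

PROOF. Put $\mu=\frac12+\frac b2$ and
$$\theta(w)=\theta_0(w)-\mathbb E\,\theta_0(w)+\mu.$$
We check the hypotheses of Lemma 3.1.

The values of $\theta_0$ lie in an interval of length $2A+4b<\Lambda$, so $\theta$ takes values in $[\frac14,1]$. Both $\theta_0$ and its expectation are $\frac12$-Lipschitz, which gives (a). The mean of $\theta$ is $\mu$ by construction, and $\mathcal A_w$ is empty when $h(w)\le-1$. This gives (b).

The value $\theta(w)$ depends only on the offsets of the arms in $\mathcal A_w$ and of their partners. These arms have depth within $3\Lambda$ of $h(w)$. So $\theta(w)$ depends only on those $(S_j,\xi_j)$ with $|j/32-h(w)|<\frac1{16}$. This gives (c).

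By Claim 5.3, $\theta\le\theta_0$. At the bottom of a chosen arm $\alpha$ we have $\theta_0\le x(\alpha)$. Hence the set $X$ of Lemma 3.1 meets every arm in $R$, and Step 4 pays at most the capacity of $X$. The expectation of that capacity is at most $\sum_ec_ex_e/\mu=2\cdot\mathrm{SDP}/(1+b)$. □

PROOF OF THEOREM 1.1. The first two inequalities are Proposition 2.1. By Lemma 5.4 and Markov's inequality, Steps 2–4 return a multicut of capacity at most
$$\frac{2\cdot\mathrm{SDP}}{1+b/2}\le\Big(2-\frac b2\Big)\cdot\mathrm{SDP}$$
with probability at least $b/3$. We repeat them until this happens, which takes $O(1/b)$ trials in expectation. By the choice of $\Lambda$, the number $b/2$ is at least an absolute constant divided by $\min\{\sqrt{\log(k+1)},\log(\ell+1)\}$. □

## 6. Integrality Gap for the Relaxation.

Gap examples for vertex cover are built from nearly antipodal points of a hypercube [8], [14]. We arrange such examples at many scales in one tree.

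**THEOREM 6.1.** *For infinitely many $k$ there is a tree instance with $k$ pairs whose minimum multicut is at least $(2-O(1/\sqrt{\log k}))\cdot\mathrm{SDP}$.*

PROOF. Let $m\ge1$ and $n=4^m$. Take a complete $n$-ary tree of height $m$. Its leaves, called *hubs*, are at level 0, and its root is at level $m$. Attach to each hub $2^n$ pendant vertices, labeled by $\{-1,1\}^n$.

Two pendant vertices, with labels $p$ and $q$ and least common ancestor at level $i\ge1$, form a pair if $p$ and $-q$ differ in at most $2^i\sqrt n$ coordinates. The number $k$ of pairs grows with $m$, and $k\le(2^nn^m)^2$. So $\log k=O(n)$.

Put $\kappa_0=1$, and $\kappa_i=2^{-4^i/2}+1/n$ for $i\ge1$. Pendant edges have capacity $2^{-n}$. For $i<m$, the edge above a vertex of level $i$ has capacity $n^i\kappa_i$.

*The relaxation.* Give pendant edges length $\frac12$. Choose the other lengths so that a hub is at distance $2^{i-1}/\sqrt n$ from its ancestor at level $i$, for each $i\ge1$. Let $u_\alpha=p/\sqrt n$, where $p$ labels the bottom of $\alpha$. Let $D(\pi)=(x(\pi)-\frac12)^+$.

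A pair at level $i$ has $\sigma=2^i/\sqrt n$, which gives (1). Arms with different bottoms have $x(\alpha\triangle\beta)\ge1$, which gives (2). Constraint (3) is the triangle inequality for Hamming distance. Constraint (5) is clear, and (4) and (6) hold because all arms have length at least $\frac12$. Therefore
$$\mathrm{SDP}\le n^m\Big(\frac12+\sum_{i=0}^{m-1}\frac{\kappa_i2^i}{\sqrt n}\Big)\le n^m\Big(\frac12+\frac3{\sqrt n}\Big).$$

*The multicut.* Delete a multicut, and consider a component whose highest vertex $v$ is at level $i\ge0$. We claim that the pendant edges in this component have total capacity at most $n^i\kappa_i$. This is clear for $i=0$.

Let $i\ge1$. For each child $v'$ of $v$, let $I(v')$ be the set of labels that occur in the component below $v'$. For distinct children $v',v''$, the sets $I(v')$ and $-I(v'')$ are at Hamming distance more than $2^i\sqrt n$.

By the bounded differences inequality [6], two subsets of the cube at distance at least $r$ cannot both have density greater than $e^{-r^2/(2n)}$. So $I(v')$ has density at most $2^{-4^i/2}$ for all but at most one child. Each child has $n^{i-1}$ hubs below it, and the claim follows.

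Unless $v$ is the root, the multicut contains the edge above $v$. That edge pays for all the pendant edges left uncut in the component. The pendant edges have total capacity $n^m$, so the multicut has capacity at least $n^m(1-\kappa_m)\ge n^m(1-2/n)$. The ratio is at least $2-O(1/\sqrt n)$. □

## 7. Vertex Costs, Penalties, and Set Cover.

Apart from the comparison with flow, Sections 2–5 never use the disjointness of the two arms of a pair. They use only that the arms are vertical and have a common top.

**THEOREM 7.1.** *Suppose both vertices and edges of the tree may be deleted at nonnegative costs, and each pair may be left connected at a nonnegative penalty. This problem has a randomized $(2-c_0/\sqrt{\log(k+1)})$-approximation algorithm running in expected polynomial time.*

PROOF. Replace each vertex $v$ by an edge $v^+v^-$ whose capacity is the cost of $v$. Attach the edge to its parent at $v^+$, and the edges to its children at $v^-$. A pair $(s,t)$ with least common ancestor $v$ gets the arms from $s^-$ and from $t^-$ up to $v^+$.

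As in [16], extend one of the two arms downward by a new pendant edge whose capacity is the penalty of the pair. A cheapest edge set meeting an arm of every pair is then an optimal solution, and any such edge set gives a solution of no greater cost. □

Set cover on a tree-representable set system reduces in polynomial time to multicut on a tree, with the elements as pairs and the sets as edges [9, Section 7]. Theorem 1.1 therefore gives it the ratio $2-\delta$, where $k$ is the number of elements and $\ell$ is the size of the largest set.

## 8. Discussion and Open Problems.

For instances of load $\ell$ we save $\Omega(1/\log\ell)$, while the hardness result of [4] leaves room for $\Theta(\log\log\ell/\log\ell)$. On stars the larger saving is achievable [11]. Is it achievable on all trees?

Theorem 6.1 limits only our relaxation, and a stronger one might do better. It would be interesting to know whether every improvement for vertex cover transfers to trees through a reduction that loses only a constant factor in the saving.

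Finally, our algorithm is randomized and solves a semidefinite program. Is there a deterministic combinatorial algorithm with the same guarantee?
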